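\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Riid}{R_{\mathrm{iid}}}
\newcommand{\Rseq}{R_{\mathrm{seq}}}
\newcommand{\FPAC}{F_n^{(PAC)}}

\title{Misspecified prediction in the Gaussian location model:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit sequential prediction under the log-loss for the $d$-dimensional Gaussian location model
with a compact parameter set of positive volume. Feder and Polyanskiy showed that allowing arbitrary
iid data raises the minimax regret by only $o(1)$ over the well-specified case, while allowing
arbitrary sequences raises it by $\frac d2+o(1)$. We give a short, self-contained proof. We write
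down one explicit density and bound its regret by a constant minus a nonnegative term. Dropping that
term gives the bound for arbitrary sequences. Taking its expectation, and using the unbiasedness of
the sample variance, gives the bound for iid data. In particular, a single estimator is
asymptotically optimal in both settings. This last assertion is part of the original theorem, but we
show that the estimator originally proposed does not satisfy it.
\end{abstract}

\section{Introduction}

A forecaster who assigns density $q$ to a sequence $y^n$, and is compared with a hypothesis
$p_\theta$, incurs the regret
\[
  \log\frac{p_\theta(y^n)}{q(y^n)}\,.
\]
How small this can be kept depends on the source of the data. They may be drawn from one of the
hypotheses (the well-specified case), drawn iid from a completely unknown law (the PAC case), or
chosen by an adversary (the individual-sequence case). Feder and Polyanskiy~\cite{FP} determined how
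these three cases compare for the Gaussian location model, up to $o(1)$. The purpose of this paper is
to derive their theorem from a single pointwise inequality.

\paragraph{Notation.} Logarithms are natural, $x_+=\max(x,0)$, $\Leb$ is Lebesgue measure and
$D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. The norm is Euclidean and
$\dist(x,\Theta)=\inf_{\theta\in\Theta}\|x-\theta\|$. For $n\ge2$ and
$y^n=(y_1,\dots,y_n)\in(\R^d)^n$, the sample mean and sample variance are
\[
  \bar y=\frac1n\sum_{t=1}^n y_t\,,\qquad s=\frac1{n-1}\sum_{t=1}^n\|y_t-\bar y\|^2\,.
\]
For a random sequence $Y^n$ we write $\bar Y$ and $S$. All asymptotics are as $n\to\infty$ with $d$
and $\Theta$ fixed.

\subsection{Defining the three regrets}

For $\theta\in\R^d$ let $f_\theta(y)=(2\pi)^{-d/2}e^{-\|y-\theta\|^2/2}$, let $P_\theta$ be the
corresponding law, and put $p_\theta(y^n)=\prod_{t=1}^n f_\theta(y_t)$. Fix a parameter set
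$\Theta\subset\R^d$. An \emph{estimator} is a probability density $q$ on $(\R^d)^n$; its conditionals
$q(y_t\,|\,y^{t-1})$ are the successive predictions. Its largest regrets on iid data and on
individual sequences are
\[
  \Riid(q)=\sup_{P}\,\sup_{\theta\in\Theta}\,
     \E_{Y^n\sim P^{\otimes n}}\left[\log\frac{p_\theta(Y^n)}{q(Y^n)}\right],
  \qquad
  \Rseq(q)=\sup_{y^n}\,\sup_{\theta\in\Theta}\,\log\frac{p_\theta(y^n)}{q(y^n)}\,.
\]
Here $P$ ranges over all probability measures on $\R^d$, with no assumption on densities or moments.
As in~\cite{FP}, we set $\Riid(q)=+\infty$ if one of the expectations is undefined. The minimax
regrets in the well-specified, PAC and individual-sequence cases are
\[
  C_n=\inf_Q\sup_{\theta\in\Theta}D(P_\theta^{\otimes n}\|Q)\,,\qquad
  \FPAC=\inf_q\Riid(q)\,,\qquad
  \Gamma_n=\inf_q\Rseq(q)\,,
\]
where $Q$ ranges over probability measures on $(\R^d)^n$. Taking $P=P_\theta$ shows that
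$C_n\le\FPAC$.

The following is Theorem~1 of~\cite{FP}, with a new estimator.

\begin{theorem}\label{th:main}
Let $\Theta\subset\R^d$ be compact with $\Leb(\Theta)>0$. Then
\[
  \FPAC=C_n+o(1)\qquad\text{and}\qquad \Gamma_n=C_n+\frac d2+o(1)\,.
\]
Moreover, the estimator
\begin{equation}\label{eq:q}
  q_n(y^n)\ \propto\
  \exp\left\{-\frac{n-1}2\,s-\frac{\sqrt n}2\,\dist(\bar y,\Theta)^2+\frac12(d-s)_+\right\}
\end{equation}
satisfies both $\Riid(q_n)=C_n+o(1)$ and $\Rseq(q_n)=\Gamma_n+o(1)$.
\end{theorem}

\paragraph{Structure of the paper.} Section~\ref{sec:lit} explains the choice~\eqref{eq:q} and
reviews earlier work. Section~\ref{sec:proof} contains the whole proof, followed by a discussion on
which the proof does not depend. Appendix~\ref{app:open} records two remaining questions.

\subsection{Motivation and literature}\label{sec:lit}

\paragraph{Motivation.} Shtarkov's estimator~\cite{Sh}, which attains $\Gamma_n$, is proportional to
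\[
  \sup_{\theta\in\Theta}p_\theta(y^n)\ \propto\
  \exp\left\{-\frac{n-1}2\,s-\frac n2\,\dist(\bar y,\Theta)^2\right\}.
\]
When $\bar y\in\Theta$, its regret against a fixed $\theta$ is
$\Gamma_n-\frac n2\|\bar y-\theta\|^2$. For iid data with mean $\theta$ and total variance $V$, the
quantity $\frac n2\|\bar Y-\theta\|^2$ has expectation $V/2$, whereas the theorem calls for a saving
of $d/2$. There are thus two obstacles, both identified in~\cite{FP}: the variance may be less than
$d$, and heavy tails may put much of the saving on the event $\bar Y\notin\Theta$, where the distance
term eats into it.

Formula~\eqref{eq:q} makes one change for each. The term $\frac12(d-s)_+$ makes up any shortfall in
variance. It costs almost nothing in normalization, because it is bounded and tends to zero under the
model. Lowering the coefficient of the distance from $n$ to $\sqrt n$ ensures that, on every sequence,
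at most a fraction $n^{-1/2}$ of the saving is lost.

\paragraph{Literature.} The closest work, and the only earlier proof of the PAC assertion that we know
of, is~\cite{FP}. The estimator there mixes two densities. One is Shtarkov's, computed for an enlarged
parameter set and a variance reduced to about $1-\frac1n$. The other has Laplace tails in $\bar y$.
The analysis tunes four constants, separates laws whose mean is near $\Theta$ from the rest, and for
the former splits again according to the deviation of $\bar Y$. It also uses a measurable selection
theorem, a lemma on characteristic functions, and the known expansions of $C_n$ and $\Gamma_n$. None
of these steps is needed below. We do keep from~\cite{FP} the separation of $\bar y$ from the
residuals and the idea of favoring small sample variance. Indeed, giving the residuals variance
$1-\frac1n$ multiplies their density by a constant times $e^{(d-s)/2}$, and our factor is a one-sided
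version of this.

The expansions of $C_n$ and $\Gamma_n$ for smooth families are classical~\cite{CB,Ri,XB}. Our two
lower bounds are the standard ones, based on the uniform prior and on Shtarkov's integral, and we
include their proofs. Reweighting Shtarkov's density is a familiar device; see the luckiness functions
of~\cite{Gr} and the tilting in~\cite{YB}. Takeuchi and Barron studied misspecified regret for
restricted classes of sources~\cite{TB98}. They also obtain minimax individual-sequence regret by
tilting a model with a statistic that detects departures from it~\cite{TB24}, a role played here by
$d-s$. Mourtada~\cite{Mo} expresses the Gaussian $\Gamma_n$ for convex $\Theta$ through intrinsic
volumes, and the use of Steiner's formula in Section~\ref{sec:disc} is in the same spirit. Vituri and
Feder~\cite{VF} quote the Gaussian result from~\cite{FP} and study batch prediction and estimators
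constrained to be mixtures over $\Theta$. Such mixtures cannot attain $\FPAC+o(1)$; see
Section~\ref{sec:disc}.

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Let $n\ge2$ and put
\[
  I_n=\frac d2\log\frac n{2\pi e}+\log\Leb(\Theta)\,,\qquad
  g_\theta(x)=\Big(\frac n{2\pi}\Big)^{d/2}e^{-\frac n2\|x-\theta\|^2}\,.
\]
Thus $g_\theta$ is the density of $\bar Y$ under $p_\theta$. Since
$\sum_t\|y_t-\theta\|^2=n\|\bar y-\theta\|^2+(n-1)s$, for all $\theta\in\R^d$ we have
\begin{equation}\label{eq:factor}
  p_\theta(y^n)=g_\theta(\bar y)\,h(y^n)\,,
\end{equation}
where $h(y^n)\propto e^{-(n-1)s/2}$ does not depend on $\theta$.

We use the textbook fact that under $p_0$ the statistics $\bar Y$ and $S$ are independent and $(n-1)S$
is chi-squared with $(n-1)d$ degrees of freedom. In particular, $S$ has mean $d$ and variance
$2d/(n-1)$. Write $\E_0$ for expectation under $p_0$. As $h(y^n)=p_0(y^n)/g_0(\bar y)$, independence
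gives, for all measurable $w,u\ge0$,
\begin{equation}\label{eq:int}
  \int w(\bar y)\,u(s)\,h(y^n)\,dy^n
  =\E_0\left[\frac{w(\bar Y)}{g_0(\bar Y)}\,u(S)\right]
  =\int_{\R^d}w(x)\,dx\cdot\E_0[u(S)]\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Normalization.} By~\eqref{eq:int}, the estimator~\eqref{eq:q} is
\[
  q_n(y^n)=\frac{h(y^n)}{Z_n}\,e^{-\frac{\sqrt n}2\dist(\bar y,\Theta)^2+\frac12(d-s)_+},
  \qquad
  Z_n=\int_{\R^d}e^{-\frac{\sqrt n}2\dist(x,\Theta)^2}dx\cdot\E_0\big[e^{\frac12(d-S)_+}\big].
\]
Since $\Theta$ is compact, the integrand in the first factor is integrable and decreases to the
indicator of $\Theta$ as $n\to\infty$. So this factor tends to $\Leb(\Theta)$. The second factor tends
to $1$, because $(d-S)_+$ lies in $[0,d]$ and tends to $0$ in probability. Hence
$\epsilon_n:=\log(Z_n/\Leb(\Theta))\to0$.

\smallskip
\emph{Upper bounds.} Let $\theta\in\Theta$. By~\eqref{eq:factor} and
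$\dist(\bar y,\Theta)\le\|\bar y-\theta\|$, every sequence $y^n$ satisfies
\begin{align}
  \log\frac{p_\theta(y^n)}{q_n(y^n)}
  &=I_n+\frac d2+\epsilon_n-\frac n2\|\bar y-\theta\|^2
     +\frac{\sqrt n}2\dist(\bar y,\Theta)^2-\frac12(d-s)_+\nonumber\\
  &\le I_n+\frac d2+\epsilon_n
     -\frac{1-n^{-1/2}}2\,\Big[\,n\|\bar y-\theta\|^2+(d-s)_+\Big]\,.\label{eq:key}
\end{align}
The bracket is nonnegative, so
\begin{equation}\label{eq:seq}
  \Gamma_n\le\Rseq(q_n)\le I_n+\frac d2+\epsilon_n\,.
\end{equation}
In particular, the regret of $q_n$ is bounded above and its expectation is always defined.

Now let $Y_1,\dots,Y_n$ be iid with any law. We claim that the bracket in~\eqref{eq:key} has
expectation at least $d$. If $\E\|Y_1\|^2=\infty$, conditioning on $Y_2,\dots,Y_n$ shows that
$\E\|\bar Y-\theta\|^2=\infty$, and the claim holds. Otherwise let $V=\E\|Y_1-\E Y_1\|^2$. Then
\[
  n\,\E\|\bar Y-\theta\|^2=V+n\|\E Y_1-\theta\|^2\ge V
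  \qquad\text{and}\qquad
  \E[(d-S)_+]\ge d-\E S=d-V\,,
\]
and adding the two proves the claim. Taking expectations in~\eqref{eq:key} therefore gives
\begin{equation}\label{eq:iid}
  C_n\le\FPAC\le\Riid(q_n)\le I_n+\epsilon_n+\frac d{2\sqrt n}\,.
\end{equation}

\smallskip
\emph{Lower bounds.} Let $q$ be any estimator with $\Rseq(q)<\infty$. Choosing $\theta=\bar y$ whenever
$\bar y\in\Theta$, we find
\[
  e^{\Rseq(q)}\,q(y^n)\ge\Big(\frac n{2\pi}\Big)^{d/2}1\{\bar y\in\Theta\}\,h(y^n)\,.
\]
Integrating by means of~\eqref{eq:int} yields $\Gamma_n\ge I_n+\frac d2$.

Next draw $\theta$ uniformly from $\Theta$, and then $Y^n$ from $p_\theta$. By~\eqref{eq:factor}, the
law $M$ of $Y^n$ has density $m(\bar y)h(y^n)$, where
\[
  m(x)=\frac1{\Leb(\Theta)}\int_\Theta g_\theta(x)\,d\theta\le\frac1{\Leb(\Theta)}\,.
\]
For any probability measure $Q$, consequently,
\[
  \E\big[D(P_\theta^{\otimes n}\|Q)\big]
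  =\E\left[\log\frac{g_\theta(\bar Y)}{m(\bar Y)}\right]+D(M\|Q)
  \ge\E[\log g_\theta(\bar Y)]+\log\Leb(\Theta)=I_n\,,
\]
so $C_n\ge I_n$.

Thus every term in~\eqref{eq:seq} is $I_n+\frac d2+o(1)$ and every term in~\eqref{eq:iid} is
$I_n+o(1)$. This proves all assertions of the theorem.
\end{proof}

\subsection{Discussion}\label{sec:disc}

\paragraph{Suboptimality of estimators that leave $h$ unchanged.} Consider $q(y^n)=w(\bar y)h(y^n)$,
where $w$ is a probability density on $\R^d$. Shtarkov's estimator and all Bayes mixtures of the
$p_\theta$ have this form. Some $\theta\in\Theta$ satisfies $w(\theta)\le1/\Leb(\Theta)$, and for this
$\theta$
\begin{equation}\label{eq:plain}
  \log\frac{p_\theta(y^n)}{w(\bar y)h(y^n)}\ge I_n+\frac d2
  \qquad\text{whenever }\bar y=\theta\,.
\end{equation}
Taking $P$ to be the point mass at $\theta$ gives $\Riid(q)\ge I_n+\frac d2$. This extreme case of the
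small-variance obstacle of~\cite{FP} shows that the factor $h$ has to be modified.

\paragraph{The role of the positive part.} Since $(d-s)_+\ge0$, our correction never penalizes a large
sample variance. This is what preserves optimality on individual sequences, and it is where the
estimator of~\cite{FP} fails. That estimator is $q=(1-\lambda)p_S+\lambda p_E$ with $\lambda\to0$. Here
$p_E=w(\bar y)h(y^n)$ for a Laplace density $w$, while $p_S$ is a function of $\bar y$ times
$e^{-(n-1)s/(2v)}$ with $v<1$. Choose $\theta$ as in~\eqref{eq:plain}, hold $n$ and $\bar y=\theta$
fixed, and let $s\to\infty$. Then $p_S/p_\theta\to0$, so~\eqref{eq:plain} gives
\[
  \Rseq(q)\ge I_n+\frac d2+\log\frac1\lambda=\Gamma_n+\log\frac1\lambda+o(1)\,.
\]
The last step of the proof in~\cite{FP} compares $q$ with $p_S$, but for $v<1$ the latter is not
Shtarkov's density for the unit-variance model. This issue does not affect their evaluation of $\FPAC$,
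and Theorem~\ref{th:main} confirms that simultaneous optimality is attainable.

\paragraph{A rate for convex parameter sets.} Replace $\sqrt n$ in~\eqref{eq:q} by any $a\in[1,n)$. The
factor $1-n^{-1/2}$ in~\eqref{eq:key} becomes $1-a/n$, and the same argument gives
\[
  0\le\FPAC-C_n\le
  \log\frac{\int e^{-\frac a2\dist(x,\Theta)^2}dx}{\Leb(\Theta)}
  +\log\E_0\big[e^{\frac12(d-S)_+}\big]+\frac{da}{2n}\,.
\]
The middle term is at most $\frac12e^{d/2}\,\E_0|d-S|=O(n^{-1/2})$. With
$\Theta_r=\{x:\dist(x,\Theta)\le r\}$, Fubini's theorem shows that the integral equals
$\int_0^\infty\Leb(\Theta_{r/\sqrt a})\,re^{-r^2/2}\,dr$. If $\Theta$ is convex, Steiner's
formula~\cite{Sc} states that $\Leb(\Theta_r)$ is a polynomial in $r\ge0$ with constant term
$\Leb(\Theta)$, so the first term is $O(a^{-1/2})$. Choosing $a=n^{2/3}$, we obtain
$\FPAC-C_n=O(n^{-1/3})$ for convex $\Theta$.

\appendix

\section{Open questions}\label{app:open}

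Both questions below were raised in~\cite{FP} and are not settled here.
\begin{itemize}
\item How fast does $\FPAC-C_n$ vanish? Section~\ref{sec:disc} gives $O(n^{-1/3})$ for convex
$\Theta$, but we have no matching lower bound.
\item Does Theorem~\ref{th:main} have an analogue for other exponential families? The argument above
relies on the log-likelihood being exactly quadratic in $\theta$.
\end{itemize}

\end{document}
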